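# A Short Convergence Proof for Device-Wise Federated Network Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Device-wise network pruning (DWNP), due to Gao et al., trains a model and a mask-generating hypernetwork by alternating local SGD. Its convergence theorem asserts the rate $O((bNK_{HN})^{-1/2})$ for $N$ devices, batch size $b$ and $K_{HN}$ hypernetwork updates. The published proof couples three estimates, imports two lemmas, and discards a remainder that need not vanish. We give a short, self-contained proof with the same learning rates, in which one descent inequality handles both kinds of update. It recovers the bound with the remainder for every inner-loop length. It removes the remainder once that length exceeds a constant, and for every length when the two levels share a loss. A quadratic example shows that some such restriction is necessary.

## 1. Introduction

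Federated pruning must decide which channels each device keeps without collecting the devices' data. In DWNP [3], a hypernetwork with parameters $\theta$ makes this decision. Each device takes $r_{HN}$ steps on the model weights $\mathcal W$ for every step on $\theta$, and a server averages the two blocks on separate schedules. Theorem 3.1 of [3] states that this procedure approaches stationarity for a bilevel objective $h$, with linear speedup in $b$ and $N$.

The proof in [3] is the only one we know. It bounds the distance from the weights to the lower level solution using two lemmas of [12]. It then feeds this bound into a drift estimate for $\theta$, and feeds both into a descent estimate for $h$. The argument neglects the effect of the local copies of $\theta$ on the lower level solution. It also drops a remainder proportional to $(1-\mu\gamma)^{r_{HN}}$, where $\mu$ is the strong convexity constant and $\gamma$ is the lower level learning rate. For fixed $r_{HN}$ this factor tends to one.

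We instead view the averaged iterates as perturbed block SGD on one function: $h$ plus a multiple of the lower level optimality gap. This function is smooth in each block, so the ordinary descent inequality already accounts for the motion of the lower level solution. Our contributions are as follows:

- We prove the theorem from three elementary lemmas. One inequality bounds the drift of both blocks, without reference to convexity or to the lower level error. One descent lemma serves both levels.
- We neglect no terms, and we need no assumption beyond those used in [3] to obtain its bound with the remainder. We then remove the remainder for all $r_{HN}\ge r_0$, where $r_0$ is an explicit constant.
- We show that the printed statement is false if it is read as covering every fixed $r_{HN}$ and every pair of objectives. On our example, $r_0$ is tight up to an absolute factor.

## 2. Related Works

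**Local SGD.** Treating the device average as a perturbed SGD sequence is standard [11, 14]. Our descent lemma is the usual computation of [4, 14]. Absorbing drift into the left side of its own bound is also standard, and [3] does this for $\theta$. We shorten that step by taking one maximum over times and pairs of devices, for both blocks together.

**Alternating Gradient Methods.** Chen et al. [1] obtain the rate $O(K^{-1/2})$ for centralized bilevel problems by tracking the distance to the lower level solution. They need Lipschitz Hessians to make that solution smooth. Huang et al. [5] study coupled sequences without such smoothness.

The closest precedent for our argument is Yang et al. [13], who analyze minimax problems using the primal value plus a multiple of the inner optimality gap. Our potential is theirs, transferred to two different objectives. Sharma et al. [10] prove linear speedup for federated minimax problems with simultaneous updates and a common averaging schedule. Divergence under an unsuitable ratio of learning rates is known for gradient descent ascent [6], and our counterexample uses the same mechanism.

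**Federated Bilevel Optimization and Architecture Search.** General federated bilevel methods [7, 15, 16] account for the indirect gradient, so their guarantees concern other algorithms. DWNP omits that gradient, as does first-order DARTS [9]. Li et al. [8] analyze single-level architecture search as block stochastic descent, which corresponds to our shared-loss case.

## 3. Method

### 3.1. Notations

We write $z=(\mathcal W,\theta)$. A superscript $(n)$ denotes the copy on device $n$, and a bar denotes the average over devices. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\nabla_{\mathcal W}$ and $\nabla_\theta$ denote partial gradients. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. In proofs we abbreviate $T=K_{HN}$ and $r=r_{HN}$.

### 3.2. Federated Learning Setting

Device $n$ has a training loss $\mathcal L^{(n)}(\mathcal W,\theta)$ and a pruning objective $H^{(n)}(\mathcal W,\theta)$, which includes the FLOPs penalty. Let $\mathcal L$ and $H$ be their averages over devices. The problem is

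$$\min_\theta\ h(\theta):=H(\mathcal W_\theta,\theta),\qquad \mathcal W_\theta=\arg\min_{\mathcal W}\mathcal L(\mathcal W,\theta).$$

As in the analysis of [3], all devices participate and use plain SGD. They start at a common point $(\mathcal W_0,\theta_0)$. In round $k=0,\dots,K_{HN}-1$, each device takes:

1. $r_{HN}$ stochastic gradient steps on $\mathcal L^{(n)}$ in $\mathcal W$, with learning rate $\gamma$;
2. one stochastic gradient step on $H^{(n)}$ in $\theta$, with learning rate $\eta$.

The server averages $\mathcal W$ once every $r_{\mathcal W}$ steps on $\mathcal W$, and $\theta$ once every $r_\theta$ steps on $\theta$. Averaging leaves $\bar z$ unchanged. In round $k$, the average therefore moves from $(\bar{\mathcal W}_k,\bar\theta_k)$ to $(\bar{\mathcal W}_{k+1},\bar\theta_k)$ and then to $(\bar{\mathcal W}_{k+1},\bar\theta_{k+1})$.

### 3.3. One Potential for Both Levels

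The assumptions come from [3] and are stated in Appendix A. They are $L$-smoothness, $\mu$-strong convexity of the lower level, variance $\sigma^2$, heterogeneity $\zeta$, nonnegativity of $h$, and a vanishing indirect gradient. Put $\kappa=L/\mu\ge1$. For $c\in[0,1]$, define

$$\delta(\mathcal W,\theta)=\mathcal L(\mathcal W,\theta)-\mathcal L(\mathcal W_\theta,\theta),\qquad V=h+c\,\delta .$$

Let $\rho_c$ be the least Lipschitz constant of $\nabla_\theta(H-c\mathcal L)$ in $\mathcal W$, uniformly in $\theta$. Smoothness gives $\rho_0\le L$ and $\rho_c\le2L$.

A step on $\mathcal W$ follows the gradient of $\delta$. A step on $\theta$ follows the gradient of $V$ up to an error of at most $\rho_c\|\mathcal W-\mathcal W_\theta\|$. The proof checks that the decrease in $\delta$ pays for this error.

### 3.4. Theoretical Guarantee of Convergence

Let $\Delta_\theta=h(\theta_0)>0$ and $\Delta_{\mathcal W}=\max_{k<K_{HN}}\mathbb E\|\bar{\mathcal W}_k-\mathcal W_{\bar\theta_k}\|^2$.

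**Theorem 3.1.** *Let Assumptions A.1–A.4 hold, fix $\lambda>0$, and take*

$$\eta=\min\Big\{\frac1{4Lr_\theta},\Big(\frac{2bN\Delta_\theta}{K_{HN}L\sigma^2}\Big)^{1/2}\Big\},\qquad \gamma=\min\Big\{\frac1{4L},\Big(\frac{\lambda bN}{K_{HN}L^2\sigma^2}\Big)^{1/2}\Big\}.$$

*There is a constant $C$, independent of $b$, $N$, $K_{HN}$ and $r_{HN}$, such that the following hold for $K_{HN}\ge C(bN)^3$.*

*(a) For every $r_{HN}\ge1$,*

$$\frac1{K_{HN}}\sum_{k=0}^{K_{HN}-1}\mathbb E\|\nabla h(\bar\theta_k)\|^2\le\frac{C}{(bNK_{HN})^{1/2}}+C(1-\mu\gamma)^{r_{HN}}\Delta_{\mathcal W}.$$

*(b) If $r_{HN}\ge r_0:=4(\rho_1/\mu)^2(2L\Delta_\theta/\lambda)^{1/2}$, then*

$$\frac1{K_{HN}}\sum_{k=0}^{K_{HN}-1}\mathbb E\|\nabla h(\bar\theta_k)\|^2\le\frac{C}{(bNK_{HN})^{1/2}}.$$

The learning rates are exactly those of [3]. There, $\lambda$ denotes the FLOPs weight but acts in the proof as the strong convexity constant. Our theorem allows either reading. The condition on $K_{HN}$ specifies when the terms of order $bN/K_{HN}$, which [3] neglects, are of lower order.

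Part (a) is, up to constants, the bound that [3] reaches before discarding the last term. It thus gives the stated rate whenever that step is legitimate. However, making $(1-\mu\gamma)^{r_{HN}}$ tend to zero requires $r_{HN}$ to grow faster than $(K_{HN}/(bN))^{1/2}$. Part (b) shows that a constant suffices. The proof is in Appendix A.

## 4. Examples

### 4.1. Shared Loss

Suppose both levels use the same data distribution, so that $H=\mathcal L+R(\theta)$ for a FLOPs penalty $R$. Then $h=H-\delta$, and the gradient identity in Assumption A.4 follows from Lemma A.5. Also $\rho_1=0$, so $r_0=0$ and part (b) holds **for every $r_{HN}$**. When the upper level uses a fixed subsample, as in the experiments of [3], this model is an idealization.

### 4.2. Necessity of the Conditions

The gradient identity cannot be dropped. Take $\mathcal L=\frac12(\mathcal W-\theta)^2$ and $H=\frac12\mathcal W^2$ with exact gradients. Then $h=\frac12\theta^2$, but $\theta$ never moves.

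Even with the identity, the remainder cannot be discarded for all $r_{HN}$.

**Proposition 4.1.** *For every fixed $r_{HN}\ge1$ and $\lambda>0$, there is an instance of Assumptions A.1–A.4 with $b=N=1$ on which the left side in Theorem 3.1 tends to infinity as $K_{HN}\to\infty$.*

*Proof.* Take scalar variables, any oracle satisfying Assumption A.2, and

$$\mathcal L=\tfrac12(\mathcal W-\theta)^2,\qquad H=\tfrac12\theta^2-(\mathcal W-\theta)^2,\qquad \mathcal W_0=\theta_0=r\sqrt\lambda .$$

The assumptions hold with $L=4$, $\mu=1$, $\mathcal W_\theta=\theta$ and $h=\frac12\theta^2$. For large $T$ we have $\eta=2s$, where $s=r\gamma=\Theta(T^{-1/2})$. The means $w_k=\mathbb E\mathcal W_k$ and $t_k=\mathbb E\theta_k$ satisfy

$$w_{k+1}=t_k+(1-\gamma)^r(w_k-t_k),\qquad t_{k+1}=t_k-2s(2w_{k+1}-t_k).$$

This linear map is $I+sA+O(s^2)$, where $A=\begin{pmatrix}-1&1\\-4&2\end{pmatrix}$ has eigenvalues $(1\pm i\sqrt7)/2$. In the coordinates of an eigenbasis of $A$, it multiplies the length of every vector by at least $1+s/4$ when $s$ is small. Hence $\|(w_{T-1},t_{T-1})\|\ge e^{\Omega(\sqrt T)}$.

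Each $w_k$ is a convex combination of $t_0,\dots,t_k$, so also $\max_{k<T}|t_k|\ge e^{\Omega(\sqrt T)}$. By Jensen's inequality, the average of $\mathbb E|h'(\theta_k)|^2$ is at least $T^{-1}\max_{k<T}t_k^2\to\infty$. ∎

Here $\rho_1=3$ and $r_0=72\,r_{HN}$. Thus $r_0$ cannot be replaced by $r_0/72$ in part (b).

## 5. Conclusion

The convergence rate of DWNP follows from one drift bound and one descent inequality, applied to the upper objective plus a multiple of the lower level gap. The argument keeps the original learning rates. The rate holds for every inner-loop length when the levels share a loss, and above a constant threshold in general. Below that threshold the algorithm can diverge.

## A. Proof of Theorem 3.1

**Assumption A.1.** Each $H^{(n)}$ and $\mathcal L^{(n)}$ is $L$-smooth in $z$, and each $\mathcal L^{(n)}(\cdot,\theta)$ is $\mu$-strongly convex.

**Assumption A.2.** Given the past, the devices' mini-batch gradients are independent and unbiased, each with variance at most $\sigma^2/b$, where $\sigma>0$.

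**Assumption A.3.** For all $m,n,z$, both $\|\nabla H^{(m)}(z)-\nabla H^{(n)}(z)\|$ and $\|\nabla\mathcal L^{(m)}(z)-\nabla\mathcal L^{(n)}(z)\|$ are at most $\zeta$.

**Assumption A.4.** The function $h$ is nonnegative and differentiable, with $\nabla h(\theta)=\nabla_\theta H(\mathcal W_\theta,\theta)$.

The first three are the numbered assumptions of [3]. Its phrase "$L$-Lipschitz" must refer to gradients, since a strongly convex function on Euclidean space is not Lipschitz. The fourth records its convention of omitting the derivative of $\mathcal W_\theta$, and the bound $h\ge0$ that it uses when telescoping.

All iterates are square integrable by induction, so the expectations below are finite. Set

$$\ell=5\kappa L,\qquad \tau=\gamma r_{\mathcal W}+\eta r_\theta,\qquad D=2\tau(\zeta+2\sigma),\qquad \varepsilon=L^2D^2+\frac{\ell\tau\sigma^2}{bN}.$$

For $T\ge C(bN)^3$ with $C$ large, both learning rates equal the second entries of their minima. Then $\eta$, $\gamma$ and $\tau$ are constant multiples of $(bN/T)^{1/2}$, and $bN/T\le(bNT)^{-1/2}$. Enlarging $C$ if necessary, we have

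$$\ell\tau\le1,\qquad \frac\eta\gamma=\Big(\frac{2L\Delta_\theta}{\lambda}\Big)^{1/2},\qquad \frac1{\eta T}+\varepsilon=O\big((bNT)^{-1/2}\big).\tag{1}$$

### A.1. Useful Lemmas

The first lemma collects standard facts, including Danskin's formula [2].

**Lemma A.5.** *Under Assumption A.1, the map $\theta\mapsto\mathcal W_\theta$ is $\kappa$-Lipschitz, and*

$$\frac\mu2\|\mathcal W-\mathcal W_\theta\|^2\le\delta\le\frac1{2\mu}\|\nabla_{\mathcal W}\mathcal L\|^2,\qquad \nabla_\theta\delta=\nabla_\theta\mathcal L(\mathcal W,\theta)-\nabla_\theta\mathcal L(\mathcal W_\theta,\theta).\tag{2}$$

*Proof.* The first inequality is strong convexity at $\mathcal W_\theta$. The second follows by minimizing the strong convexity lower bound at $\mathcal W$. Together with $\nabla_{\mathcal W}\mathcal L(\mathcal W_{\theta'},\theta')=0$, they give

$$\mu\|\mathcal W_{\theta'}-\mathcal W_\theta\|\le\|\nabla_{\mathcal W}\mathcal L(\mathcal W_{\theta'},\theta)\|\le L\|\theta'-\theta\|.$$

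By minimality, $\mathcal L(\mathcal W_{\theta'},\theta')-\mathcal L(\mathcal W_\theta,\theta)$ lies between the values of $\mathcal L(\cdot,\theta')-\mathcal L(\cdot,\theta)$ at $\mathcal W_{\theta'}$ and at $\mathcal W_\theta$. Both values equal $\langle\nabla_\theta\mathcal L(\mathcal W_\theta,\theta),\theta'-\theta\rangle+O(\|\theta'-\theta\|^2)$, which proves the gradient formula. ∎

**Lemma A.6.** *At all times, $\|z^{(n)}-\bar z\|_{L^2}\le D$ for every $n$.*

*Proof.* Let $M<\infty$ be the maximum of $\|z^{(m)}-z^{(n)}\|_{L^2}$ over all pairs of devices and all times in the run. At any step, the stochastic gradients of two devices differ by at most $LM+\zeta+2\sigma$ in $L^2$. Their copies of $\mathcal W$ agreed at most $r_{\mathcal W}$ updates of $\mathcal W$ ago, and their copies of $\theta$ agreed at most $r_\theta$ updates of $\theta$ ago. The triangle inequality and $L\tau\le\frac12$ give

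$$M\le\tau(LM+\zeta+2\sigma)\le M/2+D/2.$$

Thus $M\le D$, and averaging over $m$ proves the claim. ∎

### A.2. Descent Lemma

**Lemma A.7.** *Consider one step $\bar z\to\bar z^+$. Let $(x,\alpha,u)$ be $(\mathcal W,\gamma,\nabla_{\mathcal W}\mathcal L(\bar z))$ or $(\theta,\eta,\nabla_\theta H(\bar z))$, according to the block updated. Let $\varphi$ be $\ell$-smooth in $x$, and put $p=\nabla_x\varphi(\bar z)$. Then*

$$\mathbb E\varphi(\bar z^+)\le\mathbb E\varphi(\bar z)-\frac\alpha2\mathbb E\|p\|^2+\alpha\,\mathbb E\|u-p\|^2+\alpha\varepsilon .$$

*Proof.* Given the past, the average stochastic gradient has some mean $v$ and variance at most $\sigma^2/(bN)$. We use smoothness, $\ell\alpha\le1$, and the identity $\|v\|^2-2\langle p,v\rangle=\|v-p\|^2-\|p\|^2$ to obtain

$$\mathbb E\varphi(\bar z^+)\le\mathbb E\varphi(\bar z)-\frac\alpha2\mathbb E\|p\|^2+\frac\alpha2\mathbb E\|v-p\|^2+\frac{\ell\alpha^2\sigma^2}{2bN}.\tag{3}$$

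Now $\frac12\|v-p\|^2\le\|u-p\|^2+\|v-u\|^2$. Lemma A.6 gives $\|v-u\|_{L^2}\le LD$, and $\alpha\le\tau$. ∎

### A.3. Proof of the Convergence Theorem

Let $V_k$ and $\delta_k$ be the expectations of $V$ and $\delta$ at $(\bar{\mathcal W}_k,\bar\theta_k)$. Let $\delta_k^+$ and $g_k$ be the expectations of $\delta$ and $\|\nabla_\theta V\|^2$ at $(\bar{\mathcal W}_{k+1},\bar\theta_k)$. Put $q=(1-\mu\gamma)^r$.

**Steps on $\mathcal W$.** Apply Lemma A.7 to $\varphi=\delta$, for which $p=u$. By (2), each step replaces $\mathbb E\delta$ by at most $(1-\mu\gamma)\mathbb E\delta+\gamma\varepsilon$. Hence

$$\delta_k^+\le q\,\delta_k+(1-q)\,\varepsilon/\mu.\tag{4}$$

**Step on $\theta$.** Assumption A.4 and (2) give

$$\nabla_\theta V(\mathcal W,\theta)=\nabla_\theta(H-c\mathcal L)(\mathcal W_\theta,\theta)+c\,\nabla_\theta\mathcal L(\mathcal W,\theta).$$

This is Lipschitz in $\theta$ with constant $2L(1+\kappa)+L\le\ell$. It differs from $\nabla_\theta H(\mathcal W,\theta)$ by at most $\rho_c\|\mathcal W-\mathcal W_\theta\|\le\rho_c(2\delta/\mu)^{1/2}$. Lemma A.7 with $\varphi=V$ therefore yields

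$$V_{k+1}\le V_k+c(\delta_k^+-\delta_k)-\frac\eta2g_k+\frac{2\eta\rho_c^2}{\mu}\delta_k^++\eta\varepsilon.\tag{5}$$

The two parts of the theorem are two choices of $c$.

**Part (a).** Take $c=0$, so that $V=h$. Smoothness gives $\delta_k\le\frac L2\Delta_{\mathcal W}$. Summing (5) and using (4), we get

$$\frac1T\sum_{k<T}\mathbb E\|\nabla h(\bar\theta_k)\|^2\le\frac{2\Delta_\theta}{\eta T}+6\kappa^2\varepsilon+2\kappa L^2q\Delta_{\mathcal W}.$$

The claim follows from (1).

**Part (b).** Take $c=\min\{1,16\kappa^2\eta/(\gamma r)\}$. Then

$$4\eta\rho_c^2/\mu^2\le c\gamma r\le16\kappa^2\eta.\tag{6}$$

The left inequality is the hypothesis $r\ge r_0$ when $c=1$, and follows from $\rho_c\le2L$ when $c<1$.

With $a=\mu\gamma r$, we have $1-a\le q\le e^{-a}$. Thus $(1+a)q\le1$ and $(1+a)(1-q)\le2a$. Multiplying (4) by $1+a$ gives

$$\delta_k^+-\delta_k\le-\mu\gamma r\,\delta_k^++2\gamma r\varepsilon .$$

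Substitute this into (5) and use (6):

$$V_{k+1}\le V_k-\tfrac12\big(\eta g_k+c\mu\gamma r\,\delta_k^+\big)+33\kappa^2\eta\varepsilon.\tag{7}$$

Finally, $\nabla h=\nabla_\theta V-c\nabla_\theta\delta$, and (2) gives $\|\nabla_\theta\delta\|^2\le2\kappa^2\mu\delta$. Since $c\le1\le r$,

$$\mathbb E\|\nabla h(\bar\theta_k)\|^2\le2g_k+4c^2\kappa^2\mu\,\delta_k^+\le\Big(\frac2\eta+\frac{4\kappa^2}\gamma\Big)\big(\eta g_k+c\mu\gamma r\,\delta_k^+\big).$$

Summing (7), with $V_0\le\Delta_\theta+\delta_0$ and $V_T\ge0$, we conclude that

$$\frac1T\sum_{k<T}\mathbb E\|\nabla h(\bar\theta_k)\|^2\le\Big(4+8\kappa^2\frac\eta\gamma\Big)\Big(\frac{\Delta_\theta+\delta_0}{\eta T}+33\kappa^2\varepsilon\Big).$$

By (1), this is $O((bNT)^{-1/2})$. All constants depend only on $L,\mu,\lambda,\sigma,\zeta,r_{\mathcal W},r_\theta,\Delta_\theta$ and the initial gap $\delta_0$. ∎

## B. Leading Constants

This section is not needed for Theorem 3.1. The appendix of [3] also displays leading constants, which we can recover in its setting. Suppose that $h$ is $L$-smooth, $\lambda=\mu$, $b$ and $N$ are fixed, and $q\Delta_{\mathcal W}=o(T^{-1/2})$.

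An exact gradient step of size $\gamma\le1/L$ on a $\mu$-strongly convex, $L$-smooth function contracts the distance to the minimizer by the factor $1-\mu\gamma$. Let $e=\mathbb E\|\bar{\mathcal W}-\mathcal W_{\bar\theta_k}\|^2$. By Lemma A.6 and convexity of the square, each step on $\mathcal W$ replaces $e$ by at most

$$(1-\mu\gamma)e+\frac{\gamma L^2D^2}{\mu}+\frac{\gamma^2\sigma^2}{bN}.$$

After $r$ steps, $e\le e_*:=q\Delta_{\mathcal W}+\kappa^2D^2+\gamma\sigma^2/(\mu bN)$. Apply (3) to $\varphi=h$ with $L$ in place of $\ell$, noting that $\|v-p\|_{L^2}\le L(\sqrt{e_*}+D)$. Summing over rounds gives

$$\begin{aligned}\frac1T\sum_{k<T}\mathbb E\|\nabla h(\bar\theta_k)\|^2&\le\frac{2\Delta_\theta}{\eta T}+\frac{L\eta\sigma^2}{bN}+L^2(\sqrt{e_*}+D)^2\\&=(1+o(1))\Big[2\Big(\frac{2L\sigma^2\Delta_\theta}{bNT}\Big)^{1/2}+\Big(\frac{L^2\sigma^2}{\mu bNT}\Big)^{1/2}\Big].\end{aligned}$$

These are the constants obtained by substituting the learning rates into the last estimate of the proof in [3]. Its Theorem A.7 omits the factor $2$ in front of the first term.
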